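\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathcal{E}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\prv}{\mathsf{prev}}

\title{A Simpler Algorithm and Proof for\\
Dynamic Interval Scheduling on a Single Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gavruskin, Khoussainov, Kokho and Liu showed how to maintain the greedy
schedule of $n$ intervals, at most $d$ of which pairwise overlap, in amortised
time $O(\log n)$ per membership query and $O(d\log^2 n)$ per insertion or
removal. With a second data structure they obtained $O(\log n)$ per operation
for monotonic sets, in which no interval contains another. We give one short
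proof of both results, using only textbook balanced trees. Our algorithm takes
worst-case time $O(\log n)$ per query and $O((c+1)\log n)$ per update, where
$c<d$ is the number of other intervals that contain the updated interval.
\end{abstract}

\section{Introduction}

Suppose that a machine can run one job at a time, and that every job asks for
the machine during a fixed interval of time. The \emph{interval scheduling
problem} is to accept as many jobs as possible. A greedy rule solves it: among
the jobs that start after the machine becomes free, accept the one that
finishes first, and repeat~\cite{KT}.

In the \emph{dynamic} problem jobs are added and cancelled, and between these
updates we are asked whether a given job belongs to the greedy schedule. One
update can replace the whole schedule, so a fast algorithm has to represent it
implicitly. An important special case is that of \emph{monotonic} sets, where
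no interval contains another. Jobs of equal length are an example.

\subsection{Related work.}

Gavruskin, Khoussainov, Kokho and Liu~\cite{GKKL} represent the greedy schedule
as a path in their \emph{compatibility forest}, in which each interval points
to the next greedy choice. For $n$ intervals, at most $d$ of them pairwise
overlapping, they obtain amortised time $O(\log n)$ per query and
$O(d\log^2 n)$ per update \cite[Theorem~7]{GKKL}. An update can redirect many
edges of this forest. Their proof therefore leaves edges implicit and bounds
the cost of recovering them by a heavy--light amortisation. It also uses an
augmented search tree, and an interval tree that reports the intervals
containing a given one. For monotonic sets they reach $O(\log n)$ per operation
\cite[Theorem~13]{GKKL} by a separate construction, the \emph{linearised tree}.
It chains siblings together, is stored in a link-cut tree, and is updated by a
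case analysis. They note that biased trees make this last bound worst-case.

Gawrychowski and Pokorski~\cite{GP} maintain the size of an optimal schedule
for arbitrary intervals in amortised time $\tilde O(n^{1/3})$, which is better
than our bound when $d$ is large. One of their ingredients is a binarised
greedy tree on the inclusion-minimal intervals, stored in a top tree. Compton,
Mitrovi\'c and Rubinfeld~\cite{CMR} maintain a $(1+\varepsilon)$-approximate
schedule. They find each greedy choice as a suffix minimum of the intervals
sorted by starting time, a standard view that we also take.

For intervals of equal length there is a programming-contest construction
close to ours. We recall it as a folklore solution of the task \emph{Dancing
Elephants} (IOI 2011) and know no archival source for it. Each left endpoint
points to its right endpoint, each right endpoint points to the next endpoint
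on the line, and the result is stored in a link-cut tree.

\subsection{Our results.}

In \textbf{Theorem~\ref{thm:main}} we show that one deterministic algorithm
answers a query in worst-case time $O(\log n)$ and performs an update in
worst-case time $O((c+1)\log n)$, where $c$ other intervals contain the updated
one. The update time is thus $O(d\log n)$ in general and $O(\log n)$ for
monotonic sets. This implies both theorems of~\cite{GKKL} quoted above and
saves a factor of $\log n$ in the first.

The algorithm breaks each greedy step into three moves: wait for the next
starting time, choose an interval, and run it to its end. These moves are the
edges of the \emph{event tree}. The waiting edges follow the idea of the
linearised tree and of the folklore construction. What we add is to store the
suffix minima themselves as edges. An update then changes the parents of at
most $c+2$ nodes that exist both before and after it, and predecessor searches
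find these nodes. Nested intervals need no extra data structure, and nothing
has to be amortised. A query is just an ancestor test, so a list of brackets
can replace the link-cut tree.

\medskip
\noindent\emph{Organisation of the paper.} Section~\ref{sec:pre} fixes the
notation, the tools and the problem. Section~\ref{sec:ET} defines the event
tree, gives the algorithms and proves the theorem.

\section{Preliminaries}\label{sec:pre}

\noindent\emph{Interval scheduling basics.} An interval $i$ is given by two
real numbers $s(i)<f(i)$, its \emph{start} and its \emph{finish}. Two intervals
\emph{overlap} unless one finishes strictly before the other starts. An
interval $j$ \emph{contains} $i$ if $s(j)\le s(i)$ and $f(i)\le f(j)$. We order
intervals by their finishes, breaking ties by their starts, and denote this
order by $\preceq$. (In~\cite{GKKL} the finishes are assumed distinct.) The
\emph{greedy optimal set} $\{i_1,i_2,\dots\}$ of a finite set $I$ is obtained
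by letting $i_1$ be the least interval of $I$, and $i_{k+1}$ the least interval
of $I$ that starts after $f(i_k)$, for as long as there is one.

\medskip
\noindent\emph{Events.} Each interval $i$ gives three \emph{events}: its start
$s(i)$, the interval $i$ itself, and its finish $f(i)$. Events of different
intervals are different objects, even when their times agree. We order starts
and finishes by time. At equal times starts precede finishes, and any remaining
tie is broken by the order $\preceq$ of their intervals. We place the event $i$
immediately before $f(i)$, and add a least event $-\infty$ and a greatest event
$+\infty$.

From now on $<$ and $\min$ refer to this linear order. Two events can be
compared in constant time. On intervals the order agrees with $\preceq$, and
$f(i)<s(j)$ holds for the events exactly when it holds for the numbers.

\subsection{Data Structures}

Comparisons of real numbers and pointer operations have unit cost. We use two
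standard applications of 2--3 trees \cite[Chapter~4]{AHU}. On $N$ elements,
both need $O(N)$ space and worst-case time $O(\log N)$ per operation.

\medskip
\noindent\emph{Ordered Set.} A set $A$ of events supports insertion, deletion,
search, and the operations
\[
\nxt_A(x)=\min\{a\in A: a>x\},\qquad \prv_A(x)=\max\{a\in A: a<x\}.
\]
Here $x$ need not belong to $A$, and $\min\emptyset=+\infty$,
$\max\emptyset=-\infty$.

\medskip
\noindent\emph{List.} A list can be split before or after an element given by a
pointer, and two lists can be concatenated. We can also decide which of two
elements of a list comes first, by climbing from their leaves in the 2--3 tree
until the two paths meet.

\medskip
\noindent\emph{Rooted Tree.} We store a rooted tree by its Euler tour, as
in~\cite{HK,T}. The special case that we need has a short proof.

\begin{lemma}\label{lem:tree}
A rooted tree with $N$ nodes can be stored in $O(N)$ space so that each of the
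following operations takes worst-case time $O(\log N)$: adding a leaf below a
given node; deleting a leaf; testing whether $x$ is an ancestor of $y$; and
$\op{move}(x,y)$, which makes $y$ the parent of $x$, provided that $y$ is not
in the subtree of $x$.
\end{lemma}

\begin{proof}
The \emph{block} of a node $x$ consists of an opening bracket $[_x$, the blocks
of the children of $x$ in any order, and a closing bracket $]_x$. Store the
block of the root as a list. Each node keeps pointers to its parent and to its
two brackets. Then $x$ is an ancestor of $y$ exactly when $[_y$ lies between
$[_x$ and $]_x$. For $\op{move}(x,y)$, cut out the block of $x$ and paste it
directly after $[_y$. To add or delete a leaf, paste in or cut out its two
brackets. Every operation uses a constant number of list operations.
\end{proof}

\subsection{Problem Setup}

The set $I$ is initially empty and is changed by the updates $\op{insert}(i)$,
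for $i\notin I$, and $\op{remove}(i)$, for $i\in I$. The operation
$\op{query}(i)$ reports whether $i$ is in the greedy optimal set of the current
$I$. We let $n\ge2$ bound the size of $I$, and we let $d$ bound the size of
every pairwise overlapping subset of $I$, at all times. The algorithm does not
need to know $n$ or $d$.

\section{Event Tree Data Structure}\label{sec:ET}

\subsection{Definition of Event Tree}

Let $S$ and $F$ be the sets of starts and finishes of the intervals in $I$. The
\emph{event tree} $\E(I)$ has the node set
$S\cup I\cup F\cup\{-\infty,+\infty\}$. The parent $p(x)$ of a node
$x\ne+\infty$ is given by three rules.
\begin{description}
\item[Wait.] If $x\in F$ or $x=-\infty$, then
$p(x)=\min\{\nxt_S(x),\nxt_F(x)\}$.
\item[Choose.] If $x\in S$, then $p(x)=\min\{j\in I: s(j)\ge x\}$.
\item[Run.] If $x\in I$, then $p(x)=f(x)$.
\end{description}
Each rule gives $p(x)>x$, so $\E(I)$ is a tree with root $+\infty$. With the
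convention $p(+\infty)=+\infty$, the suffix minima in the second rule satisfy
\begin{equation}\label{eq:rec}
p(s(j))=\min\bigl\{\,j,\ p(\nxt_S(s(j)))\,\bigr\}.
\end{equation}

For example, if $I$ consists of $a=(1,6)$, $b=(2,4)$, $g=(3,7)$ and $h=(5,8)$,
then the path from $-\infty$ to the root is
\[
-\infty\to s(a)\to b\to f(b)\to s(h)\to h\to f(h)\to+\infty .
\]
If we remove $b$, the only remaining node to change its parent is $s(a)$, and
the path becomes
\[
-\infty\to s(a)\to a\to f(a)\to f(g)\to f(h)\to+\infty .
\]

\begin{lemma}\label{lem:path}
An interval of $I$ is in the greedy optimal set if and only if it is an
ancestor of $-\infty$ in $\E(I)$.
\end{lemma}

\begin{proof}
Follow the path to the root from a node $x\in F\cup\{-\infty\}$. If no interval
starts after $x$, the path waits through the remaining finishes and reaches
$+\infty$ without meeting an interval. Otherwise it waits until the first start
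after $x$, goes to the least interval $j$ with $s(j)>x$, and continues to
$f(j)$. This is one step of the greedy rule. By induction, the intervals on the
path from $-\infty$ are exactly $i_1,i_2,\dots$
\end{proof}

Next we compare the trees of two sets $I^-$ and $I^+=I^-\cup\{i\}$, where
$i\notin I^-$. Call a node of $\E(I^-)$ \emph{affected} if it has different
parents in $\E(I^-)$ and $\E(I^+)$. The same notion serves for the insertion
and for the removal of $i$. Note that $\prv_F(s(i))$ and $\prv_F(f(i))$ do not
depend on whether $F$ includes $f(i)$.

\begin{lemma}\label{lem:local}
The affected nodes have the following properties.
\begin{itemize}
\item[(a)] An affected node that is not a start equals $\prv_F(s(i))$ or
$\prv_F(f(i))$.
\item[(b)] If $s(j)$ is affected, then $s(j)<s(i)$, the interval $j$ contains
$i$, and every start between $s(j)$ and $s(i)$ is affected.
\end{itemize}
\end{lemma}

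\begin{proof}
(a) The parent of an interval never changes. If a finish or $-\infty$ is
affected, then the first endpoint after it in $I^+$ is a new one,
$y\in\{s(i),f(i)\}$. No finish lies between the node and $y$, so the node is
$\prv_F(y)$.

(b) The only new candidate in the rule Choose is $i$. Hence a start $x$ of
$I^-$ is affected exactly when $x<s(i)$ and $i$ is the least interval of $I^+$
that starts at or after $x$. This condition remains true as $x$ increases
towards $s(i)$. For $x=s(j)$ it gives $s(j)<s(i)$ and $i<j$, so $j$
contains~$i$.
\end{proof}

\subsection{Maintaining Event Tree}

We keep two ordered sets $S$ and $F$, and a tree stored as in
Lemma~\ref{lem:tree}. Each element of $S$ or $F$ has pointers to the three tree
nodes of its interval. Between operations the following invariant holds.
\begin{itemize}
\item[(A)] $S$ and $F$ hold the starts and finishes of $I$, and the stored tree
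is $\E(I)$.
\end{itemize}
Initially $S$ and $F$ are empty and the tree is the single edge
$-\infty\to+\infty$.

\medskip
\noindent\emph{The operation $\op{query}$:} Given $i$, search for the event
$s(i)$ in $S$. Return $\op{true}$ if it is present and $i$ is an ancestor of
$-\infty$, and return $\op{false}$ otherwise.

\medskip
\noindent\emph{The operation $\op{fix}$:} Given $x$, compute a parent $y$ for
$x$ from the rule Wait, the recurrence~\eqref{eq:rec} or the rule Run,
according to the type of $x$. Use the current sets $S$ and $F$ and, in
\eqref{eq:rec}, the stored parent of the next start. If $x$ is already in the
tree, call $\op{move}(x,y)$. Otherwise add $x$ as a leaf below $y$.

\medskip
\noindent\emph{The operations $\op{insert}$ and $\op{remove}$:} Both call the
same subroutine, which visits the nodes described in Lemma~\ref{lem:local}.

\begin{algorithm}[H]
\caption{The update operations}
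\begin{algorithmic}[1]
\Statex $\op{repair}(i)$:
\State $\op{fix}(\prv_F(s(i)))$; \ $\op{fix}(\prv_F(f(i)))$\label{line:wait}
\State $x\gets\prv_S(s(i))$
\While{$x\ne-\infty$}
  \State $\op{fix}(x)$
  \State \textbf{if} this call left the parent of $x$ unchanged
         \textbf{then break}
  \State $x\gets\prv_S(x)$
\EndWhile
\Statex
\Statex $\op{insert}(i)$:
\State add $s(i)$ to $S$ and $f(i)$ to $F$
\State $\op{fix}(f(i))$; \ $\op{fix}(i)$; \ $\op{fix}(s(i))$\label{line:new}
\State $\op{repair}(i)$
\Statex
\Statex $\op{remove}(i)$:
\State delete $s(i)$ from $S$ and $f(i)$ from $F$
\State $\op{repair}(i)$
\State delete $s(i)$, $i$ and $f(i)$ from the tree, in this
       order\label{line:old}
\end{algorithmic}
\end{algorithm}

\subsection{Correctness of the update operations}

\begin{lemma}\label{lem:update}
The operations $\op{insert}(i)$ and $\op{remove}(i)$ preserve (A). Each calls
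$\op{fix}$ at most $c+6$ times, where $c$ is the number of intervals of
$I\setminus\{i\}$ that contain $i$.
\end{lemma}

\begin{proof}
Let $I'$ be the set after the update. Call a non-root node of $\E(I')$
\emph{correct} if it is stored with the parent that it has in $\E(I')$. At
first the only incorrect nodes are the affected ones and, for an insertion, the
three new ones.

Both operations begin by updating $S$ and $F$. After that, $\op{fix}(x)$
computes the parent of $x$ in $\E(I')$, provided that, when $x$ is a start, all
later starts are correct. This proviso holds by induction on the calls: the
starts after $s(i)$ are unaffected by Lemma~\ref{lem:local}(b), and the other
starts of $I'$ are fixed in decreasing order, with none skipped. The computed
parent is already in the tree, because line~\ref{line:new} adds the new nodes
in decreasing order. Every move is allowed, because each parent, old or new, is
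greater than its child. Thus every call of $\op{fix}$ makes its argument
correct.

By Lemma~\ref{lem:local}(a), line~\ref{line:wait} corrects all affected nodes
other than starts. The loop changes the parent of $x$ exactly when $x$ is
affected. By Lemma~\ref{lem:local}(b), it therefore visits all the affected
starts, of which there are at most $c$, and at most one further start. So every
non-root node of $\E(I')$ is correct after at most $3+2+(c+1)$ calls.

In a removal, no node of $\E(I')$ now has $s(i)$, $i$ or $f(i)$ as its parent.
Since $s(i)<i<f(i)$, each of these three nodes is a leaf when
line~\ref{line:old} deletes it.
\end{proof}

Together the lemmas give the main result.

\begin{theorem}\label{thm:main}
The operations $\op{query}$, $\op{insert}$ and $\op{remove}$ solve the dynamic
interval scheduling problem deterministically in $O(n)$ space. A query takes
worst-case time $O(\log n)$. Inserting or removing an interval that is
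contained in $c$ other intervals takes worst-case time $O((c+1)\log n)$. In
particular, every update takes time $O(d\log n)$, and it takes time $O(\log n)$
if the set is monotonic before and after the update.
\end{theorem}

\begin{proof}
Invariant (A) holds by Lemma~\ref{lem:update}, so queries are answered
correctly by Lemma~\ref{lem:path}. The tree has at most $3n+2$ nodes. By
Lemma~\ref{lem:tree} the space is $O(n)$, and a query or a call of $\op{fix}$
takes time $O(\log n)$. An update consists of at most $c+6$ such calls and
$O(c+1)$ other set and tree operations. Finally, an interval and the $c$ others
that contain it pairwise overlap, so $c+1\le d$. In a monotonic set $c=0$.
\end{proof}

\end{document}
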